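# A Short Proof of Linear-Time Front-Door Adjustment in Causal Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Front-door adjustment identifies a causal effect through observed mediators when treatment and outcome are confounded. Wienöbst, van der Zander, and Liśkiewicz proved that a set satisfying Pearl's front-door criterion, and even a minimal one, can be found in time $O(n+m)$ in a directed acyclic graph (DAG) with $n$ vertices and $m$ edges. We give short, self-contained proofs of both results, allowing the same constraints on which variables must or may be used. The proofs rest on one lemma, which expresses the criterion by ordinary reachability in a directed graph on the same vertices. The lemma also yields an $O(n(n+m))$ algorithm for a front-door set of minimum size, a problem those authors left open.

## 1 Introduction

The effect of treatments $\mathbf X$ on outcomes $\mathbf Y$ must often be inferred from observational data. Unobserved confounders can rule out covariate adjustment. However, if observed variables $\mathbf Z$ satisfy the front-door (FD) criterion of Pearl (1995) and $P(\mathbf x,\mathbf z)>0$, then

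$$P(\mathbf y\mid do(\mathbf x))=\sum_{\mathbf z}P(\mathbf z\mid\mathbf x)\sum_{\mathbf x'}P(\mathbf y\mid\mathbf x',\mathbf z)\,P(\mathbf x').$$

Finding such a set is complicated by the fact that both adding and removing a variable can destroy the criterion.

Jeong, Tian, and Bareinboim (2022) solved the problem in time $O(n^3(n+m))$. Wienöbst, van der Zander, and Liśkiewicz (2024, Theorem 2) reached the optimal bound $O(n+m)$. Their proof builds on the correctness of the scheme of Jeong et al. and on the Bayes-Ball algorithm (Shachter 1998). It characterizes unusable vertices recursively, by open walks through other unusable vertices. It then shows that a search with two states per vertex and postponed visits finds them all. Their result on minimal sets (Theorem 3 there) needs a second characterization by walks and three more searches specified by rule tables.

Recent work has turned to weaker criteria (Wu and Robeva 2026; Freni, Henckel, and Weichwald 2026). Van der Zander, Mohammadi, and Liśkiewicz (2026) reduce the criterion of Wu and Robeva to a separator problem. They obtain simple algorithms, also for minimum size, which they contrast with the more involved ones for Pearl's criterion. These algorithms do not decide whether Pearl's criterion can be met, since some instances admit only the weaker one (see their Example 2).

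We show that Pearl's criterion has a simple description too. After deleting the edges into $\mathbf X$ and making certain edges two-way, its first and third conditions become one statement: *no directed path leads from $\mathbf Y$ to $\mathbf X\cup\mathbf Z$.* This gives three results:

- The largest FD set consists of the candidate vertices not reached from $\mathbf Y$. This reproves the linear-time theorem (Theorem 1).
- One more search, run backwards, produces a minimal FD set (Theorem 2).
- One minimum cut produces an FD set of minimum size (Theorem 3).

Theorems 1 and 2 use only the definition of d-separation and breadth-first search.

Several ingredients have precedents. The candidate set and the existence of a largest FD set are due to Jeong et al. The graph without edges into $\mathbf X$ also underlies the criterion of Wu and Robeva. Closest to our construction is Algorithm 8 in the extended version of Wienöbst et al., a two-state search that may turn back at ancestors of $\mathbf Y$. It is justified there by equivalence with their main algorithm. What is new here is the characterization in Lemma 2, its direct proof, and the deductions from it.

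## 2 Preliminaries

Let $G=(\mathbf V,\mathbf E)$ be a DAG with $n$ vertices and $m$ edges, given by adjacency lists. We write $\mathrm{Pa}$, $\mathrm{An}$, and $\mathrm{De}$ for parents, ancestors, and descendants, with a subscript if the graph is not $G$. Directed paths may have length zero, so each vertex is its own ancestor and descendant. Deleting the edges into a set $\mathbf S$ gives $G_{\overline{\mathbf S}}$, and deleting the edges out of it gives $G_{\underline{\mathbf S}}$.

In any directed graph, one set *reaches* another if a directed path leads from a vertex of the first to a vertex of the second. An edge *leaves* a set if it starts inside and ends outside. It *enters* the set if it starts outside and ends inside.

A *path* has distinct vertices and may use edges in either direction. An inner vertex is a *collider* if both its edges on the path point into it. A path is *open* given $\mathbf W$ if every collider has a descendant in $\mathbf W$ and no other vertex of the path lies in $\mathbf W$. Two sets are *d-separated* given $\mathbf W$ if no open path joins them.

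A path without colliders has the form $\cdot\leftarrow\cdots\leftarrow T\to\cdots\to\cdot$, where the *top* $T$ may be an endpoint. Consequently:

> **(∗)** Two disjoint sets are joined by a collider-free path if and only if they have a common ancestor.

For the "if" direction, choose a common ancestor and directed paths from it to the two sets with least total length. These paths share only their first vertex.

Fix disjoint sets $\mathbf X,\mathbf Y\subseteq\mathbf V$. A set $\mathbf Z$ disjoint from both is an *FD set* if:

- **FD(1).** Every directed path from $\mathbf X$ to $\mathbf Y$ meets $\mathbf Z$.
- **FD(2).** $\mathbf Z$ and $\mathbf X$ are d-separated given $\emptyset$ in $G_{\underline{\mathbf X}}$.
- **FD(3).** $\mathbf Z$ and $\mathbf Y$ are d-separated given $\mathbf X$ in $G_{\underline{\mathbf Z}}$.

The input also contains sets $\mathbf I\subseteq\mathbf R\subseteq\mathbf V$. An FD set $\mathbf Z$ is *feasible* if $\mathbf I\subseteq\mathbf Z\subseteq\mathbf R$.

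## 3 Finding Front-Door Adjustment Sets in Linear Time

Condition FD(2) only excludes individual vertices. Define the *candidates* by

$$\mathbf C=\mathbf R\setminus\bigl(\mathbf Y\cup \mathrm{De}_{G_{\underline{\mathbf X}}}(\mathrm{An}(\mathbf X))\bigr).$$

**Lemma 1.** *A set $\mathbf Z\subseteq\mathbf R$ avoids $\mathbf X\cup\mathbf Y$ and satisfies FD(2) if and only if $\mathbf Z\subseteq\mathbf C$.*

*Proof.* The set $\mathbf C$ avoids $\mathbf X\cup\mathbf Y$. The ancestors of $\mathbf X$ are the same in $G$ and $G_{\underline{\mathbf X}}$, because a directed path can be stopped at its first vertex in $\mathbf X$. The paths open given $\emptyset$ are the collider-free ones, so the claim is (∗) in $G_{\underline{\mathbf X}}$. ∎

One auxiliary graph handles the other two conditions. Put $H=G_{\overline{\mathbf X}}$ and $\mathbf A=\mathrm{An}_H(\mathbf Y)$.

**Definition 1.** The directed graph $D(\mathbf Z)$ consists of $H$ together with a *reverse edge* $W\dashrightarrow U$ for each edge $U\to W$ of $H$ with $U\notin\mathbf Z$ and $W\in\mathbf A$.

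Directly from the definition:

> **(∗∗)** If $\mathbf Z'\subseteq\mathbf Z$, then $D(\mathbf Z')$ contains $D(\mathbf Z)$, and all additional edges end in $\mathbf Z\setminus\mathbf Z'$.

**Lemma 2.** *A set $\mathbf Z\subseteq\mathbf C$ is an FD set if and only if $\mathbf Y$ does not reach $\mathbf X\cup\mathbf Z$ in $D(\mathbf Z)$.*

*Proof.* Let $\mathbf Z$ be an FD set. Let $\mathbf P$ consist of the vertices with a directed path to $\mathbf Y$ in $G$ that avoids $\mathbf X\cup\mathbf Z$, endpoints included. Put $\mathbf Q=\mathrm{De}_H(\mathbf P)$. Since $\mathbf Y\subseteq\mathbf Q$, three observations suffice.

1. *$\mathbf Q$ avoids $\mathbf X$.* Indeed, $\mathbf P$ does, and $H$ has no edge into $\mathbf X$.
2. *$\mathbf Q$ avoids $\mathbf Z$.* Otherwise, take a directed path in $H$ from $\mathbf P$ to $\mathbf Z$, stopped at its first vertex in $\mathbf Z$. Its start is a common ancestor of $\mathbf Z$ and $\mathbf Y$ in $G_{\underline{\mathbf Z}}$ with the vertices $\mathbf X$ deleted. By (∗), this contradicts FD(3).
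3. *No edge of $D(\mathbf Z)$ leaves $\mathbf Q$.* This is clear for edges of $H$. Consider a reverse edge $W\dashrightarrow U$ with $W\in\mathbf Q$. As $W\in\mathbf A$, there is a directed path in $H$ from $W$ to $\mathbf Y$. It lies in $\mathbf Q$, so it avoids $\mathbf X\cup\mathbf Z$. Prepend the edge $U\to W$. Since $U\notin\mathbf Z$, FD(1) forces $U\notin\mathbf X$, and hence $U\in\mathbf P$.

Conversely, suppose that $\mathbf Z$ is not an FD set. By Lemma 1, FD(1) or FD(3) fails.

If FD(1) fails, take a shortest directed path from $\mathbf X$ to $\mathbf Y$ that avoids $\mathbf Z$. It lies in $H$, and each of its edges has a reverse edge in $D(\mathbf Z)$. Thus $\mathbf Y$ reaches $\mathbf X$.

If FD(3) fails, take a path in $G_{\underline{\mathbf Z}}$ from some $Z\in\mathbf Z$ to some $Y\in\mathbf Y$ that is open given $\mathbf X$. Suppose it has a collider, and let $W$ be the first one, so $W\in\mathrm{An}(\mathbf X)$. The segment from $Z$ to $W$ is collider-free, has no edge out of $\mathbf X$, and has its top in $\mathrm{An}(\mathbf X)$. This contradicts $Z\in\mathbf C$. The path therefore has the form $Z\leftarrow\cdots\leftarrow T\to\cdots\to Y$. It avoids $\mathbf X$ and has no edge out of $\mathbf Z$. In $D(\mathbf Z)$, reverse edges lead from $Y$ to $T$, and edges of $H$ lead on to $Z$. ∎

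The algorithm now simply discards the candidates reached from $\mathbf Y$. Discarding them creates new reverse edges, but these point to vertices that were already reached, so no second round is needed.

> **Algorithm 1: Finding an FD set.**
>
> 1. Compute $\mathbf C$, $\mathbf A$, and the set $\mathbf S$ of vertices reached from $\mathbf Y$ in $D(\mathbf C)$.
> 2. Put $\mathbf Z_{\max}=\mathbf C\setminus\mathbf S$.
> 3. If $\mathbf S\cap\mathbf X=\emptyset$ and $\mathbf I\subseteq\mathbf Z_{\max}$, return $\mathbf Z_{\max}$. Otherwise return $\bot$.

**Theorem 1.** *In time $O(n+m)$, Algorithm 1 returns an FD set $\mathbf Z$ with $\mathbf I\subseteq\mathbf Z\subseteq\mathbf R$ if one exists, and $\bot$ otherwise. The returned set contains every feasible FD set.*

*Proof.* Let $\mathbf Z$ be a feasible FD set. Then $\mathbf Z\subseteq\mathbf C$ by Lemma 1, so $D(\mathbf Z)$ contains $D(\mathbf C)$. By Lemma 2, $\mathbf S$ avoids $\mathbf X\cup\mathbf Z$. Hence $\mathbf I\subseteq\mathbf Z\subseteq\mathbf Z_{\max}$, and the test in line 3 succeeds.

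Conversely, suppose the test succeeds. No edge of $D(\mathbf C)$ leaves $\mathbf S$, and by (∗∗) the additional edges of $D(\mathbf Z_{\max})$ end in $\mathbf S$. So no edge of $D(\mathbf Z_{\max})$ leaves $\mathbf S$. Since $\mathbf S$ contains $\mathbf Y$ and avoids $\mathbf X\cup\mathbf Z_{\max}$, Lemma 2 shows that $\mathbf Z_{\max}$ is a feasible FD set.

The algorithm performs four breadth-first searches: two for $\mathbf C$, one for $\mathbf A$, and one for $\mathbf S$. Each runs in a graph with $n$ vertices and at most $2m$ edges, built in one pass over $G$. ∎

As a running example, let $\mathbf I=\emptyset$ and $\mathbf R=\{M_1,M_2,W_1,W_2\}$ in the DAG

$$X\to M_1\to M_2\to Y,\qquad X\leftarrow U_1\to Y,\qquad M_2\leftarrow U_2\to Y,$$

$$M_1\leftarrow U_3\to W_1\to Y,\qquad W_2\to Y.$$

Here $\mathbf C=\mathbf R$ and $\mathbf S=\{Y,U_1,U_2,M_2\}$, so the output is $\{M_1,W_1,W_2\}$. Its subset $\{M_1\}$ is not an FD set, as the path $Y\dashrightarrow W_1\dashrightarrow U_3\to M_1$ in $D(\{M_1\})$ shows.

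As in earlier work, enumeration follows by the branching method of van der Zander, Liśkiewicz, and Textor (2014).

**Corollary 1.** *The feasible FD sets can be listed with delay $O(n(n+m))$.*

*Proof.* Given $(\mathbf I,\mathbf R)$, backtrack if Algorithm 1 returns $\bot$. Otherwise, output $\mathbf I$ if $\mathbf I=\mathbf R$, or else pick $U\in\mathbf R\setminus\mathbf I$ and recurse on $(\mathbf I\cup\{U\},\mathbf R)$ and $(\mathbf I,\mathbf R\setminus\{U\})$. The two branches partition the solutions, the depth is at most $n$, and every successful call leads to an output. So the delay is $O(n)$ calls. ∎

## 4 Finding Minimal and Minimum Front-Door Adjustment Sets

A feasible FD set is *$\mathbf I$-inclusion minimal* if none of its proper subsets is a feasible FD set. To find one, we prune $\mathbf Z_{\max}$ once from each side, as is done for minimal separators (Tian, Paz, and Pearl 1998). The first pruning corresponds to the set $\mathbf Z_{\mathrm{An}}$ of Wienöbst et al.

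> **Algorithm 2: Finding a minimal FD set.**
>
> 1. Run Algorithm 1 to obtain $\mathbf A$, $\mathbf S$, and $\mathbf Z_{\max}$. If it returns $\bot$, return $\bot$.
> 2. Put $\mathbf B=\mathbf I\cup\bigl(\mathbf Z_{\max}\cap\mathrm{Pa}_H(\mathbf S\cap\mathbf A)\bigr)$.
> 3. Compute the set $\mathbf T$ of vertices that reach $\mathbf X\cup\mathbf I$ in $D(\mathbf B)$.
> 4. Return $\mathbf Z_{\min}=\mathbf B\cap\mathbf T$.

**Theorem 2.** *In time $O(n+m)$, Algorithm 2 returns an $\mathbf I$-inclusion minimal FD set $\mathbf Z$ with $\mathbf I\subseteq\mathbf Z\subseteq\mathbf R$ if a feasible FD set exists, and $\bot$ otherwise.*

*Proof.* Lines 2–4 take linear time, using one backward search. By Theorem 1, we may assume that line 1 succeeds. Then $\mathbf I\subseteq\mathbf Z_{\min}\subseteq\mathbf B\subseteq\mathbf Z_{\max}\subseteq\mathbf C$.

*The output is an FD set.* We saw that no edge of $D(\mathbf Z_{\max})$ leaves $\mathbf S$. An additional edge $W\dashrightarrow U$ of $D(\mathbf B)$ has $W\in\mathbf A$ and $U\in\mathbf Z_{\max}\setminus\mathbf B$, so $W\notin\mathbf S$ by line 2. Thus no edge of $D(\mathbf B)$ leaves $\mathbf S$. As $\mathbf S$ contains $\mathbf Y$ and avoids $\mathbf X\cup\mathbf I$, the set $\mathbf T$ avoids $\mathbf Y$.

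By the definition of $\mathbf T$, no edge of $D(\mathbf B)$ enters it. By (∗∗), the additional edges of $D(\mathbf Z_{\min})$ end outside $\mathbf T$. Hence $\mathbf Y$ does not reach $\mathbf T\supseteq\mathbf X\cup\mathbf Z_{\min}$ in $D(\mathbf Z_{\min})$, and Lemma 2 applies.

*The output is minimal.* Let $\mathbf I\subseteq\mathbf Z\subsetneq\mathbf Z_{\min}$ and pick $U\in\mathbf Z_{\min}\setminus\mathbf Z$. By line 2, $H$ has an edge $U\to W$ with $W\in\mathbf S\cap\mathbf A$. The graph $D(\mathbf Z)$ contains $D(\mathbf C)$, the edge $W\dashrightarrow U$, and $D(\mathbf B)$. In turn, these lead from $\mathbf Y$ to $W$, from $W$ to $U$, and from $U$ to $\mathbf X\cup\mathbf I\subseteq\mathbf X\cup\mathbf Z$. By Lemma 2, $\mathbf Z$ is not an FD set. ∎

In the running example, $\mathbf B=\{M_1,W_1,W_2\}$ and $\mathbf T=\{X,M_1,U_3,W_1\}$, so the output is $\{M_1,W_1\}$.

Wienöbst et al. asked whether an FD set of minimum size can be computed in polynomial time. Lemma 2 makes the usual flow method for minimum separators applicable (Acid and de Campos 1996; van der Zander, Mohammadi, and Liśkiewicz 2026).

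We use the augmenting-path algorithm (Ford and Fulkerson 1962) in the following form. Suppose a network has $N$ vertices, $M$ edges, and capacities in $\{1,\infty\}$, and that deleting some $k$ unit edges destroys all directed paths from the sources to the sinks. Then a smallest set of unit edges with this property can be found in time $O((k+1)(N+M))$.

**Theorem 3.** *In time $O(n(n+m))$, one can find a feasible FD set of minimum size or decide that none exists.*

*Proof.* By Theorem 1, we may assume that a feasible FD set exists. Call $\mathbf Z$ a *cut* if $\mathbf I\subseteq\mathbf Z\subseteq\mathbf C$ and $\mathbf Y$ does not reach $\mathbf X\cup\mathbf I$ in $D(\mathbf Z)$. Every feasible FD set is a cut, by Lemmas 1 and 2. Every cut $\mathbf Z$ contains a feasible FD set: when run with $\mathbf Z$ in place of $\mathbf R$, Algorithm 1 has candidate set $\mathbf Z$ and passes its test. A smallest cut is therefore a smallest feasible FD set.

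Build a network from $H$, with sources $\mathbf Y$ and sinks $\mathbf X\cup\mathbf I$. For each vertex $U\notin\mathbf I$, add a new vertex $U'$, the edge $U'\to U$, and an edge $W\to U'$ for every child $W\in\mathbf A$ of $U$ in $H$. Give capacity $1$ to the edges $U'\to U$ with $U\in\mathbf C\setminus\mathbf I$, and capacity $\infty$ to all other edges.

Let $\mathbf I\subseteq\mathbf Z\subseteq\mathbf C$. After deleting the edges $U'\to U$ with $U\in\mathbf Z\setminus\mathbf I$, reachability among the original vertices is exactly that of $D(\mathbf Z)$. Cuts $\mathbf Z$ thus correspond to sets of $|\mathbf Z|-|\mathbf I|$ unit edges that separate the sources from the sinks. The network has size $O(n+m)$ and at most $n$ unit edges, which gives the time bound. ∎

## 5 Conclusions

Among the candidate vertices, Pearl's front-door criterion is a single non-reachability condition. Its lack of monotonicity has a plain explanation: enlarging $\mathbf Z$ removes edges from $D(\mathbf Z)$ but adds vertices that must not be reached. This causes no algorithmic difficulty, because discarding a vertex that is already reached makes nothing new reachable. Largest, minimal, and minimum FD sets can therefore be computed with textbook graph algorithms. Whether FD sets can be enumerated with linear delay is not settled here.
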